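\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\bs}{\backslash}
\newcommand{\NLv}{\mathsf{NL}^{\vee}}
\newcommand{\FNL}{\mathsf{FNL}}
\newcommand{\DFNL}{\mathsf{DFNL}}
\newcommand{\BF}{\mathsf{BFNL}^{*}}
\newcommand{\IL}{\mathsf{IL}}

\title{A Ladner Theorem for Additive Extensions of Nonassociative Lambek Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Ladner Theorem for Nonassociative Lambek Calculus}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $\NLv$ be Nonassociative Lambek Calculus with product, one division and disjunction. We prove that every set of sequents between $\NLv$ and intuitionistic logic is PSPACE-hard. Intuitionistic logic can be replaced by any consistent extension of Full Nonassociative Lambek Calculus ($\FNL$) with unit that has the disjunction property. This removes associativity from a theorem of Hor\v{c}\'{\i}k and Terui. The three connectives are optimal: in each fragment lacking product, disjunction, or both divisions, a coNP set of sequents $A\Imp B$ lies between $\FNL$ and intuitionistic logic. We also study extensions of the Boolean calculus $\BF$, which admits empty antecedents, by simple structural rules. With one-premise rules, such an extension is either classical logic or PSPACE-hard. With linear rules, it is $\BF$, or $\BF$ with exchange, or undecidable.
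\end{abstract}

\section{Introduction and Preliminaries}

Lambek's nonassociative calculus $\mathsf{NL}$ \cite{Lam61} is decidable in polynomial time, even with finitely many assumptions \cite{Bus05}. Adding conjunction and disjunction gives $\FNL$. Distribution then gives $\DFNL$, and Boolean negation gives $\mathsf{BFNL}$. The consequence relations of these systems are well understood. That of $\FNL$ is undecidable \cite{Chv15}, and those of $\DFNL$ and $\mathsf{BFNL}$ are decidable \cite{BF09}. The bounded distributive case is EXPTIME-complete \cite{SV19}, and the Boolean and Heyting cases are in EXPTIME \cite{Pla25}.

Less is known about provability without assumptions. Lin and Ma \cite{LM14} proved PSPACE-hardness for $\BF$ ($\mathsf{BFNL}$ with empty antecedents) and several of its variants by translating the modal logic $\mathsf{K}$. They later proved PSPACE-completeness for residuated Boolean algebras \cite{LM16}. Their translation needs Boolean negation, and for $\DFNL$ they replace negation by assumptions. We know of no published PSPACE lower bound for pure $\FNL$ or $\DFNL$.

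In neighbouring fields, hardness is known for whole families of logics at once. Ladner's theorem \cite{Lad77}, on which \cite{LM14} rests, covers every modal logic between $\mathsf{K}$ and $\mathsf{S4}$. Statman \cite{Sta79} proved PSPACE-hardness for intuitionistic logic $\IL$, and Chagrov extended it to all consistent superintuitionistic logics with the disjunction property (see \cite[Ch.~18]{CZ97}). The result closest to ours is that of Hor\v{c}\'{\i}k and Terui \cite{HT11}: every consistent extension of the \emph{associative} Full Lambek Calculus with the disjunction property is PSPACE-hard. See \cite{LMSS92,KKS19} for linear logic and for small fragments of the associative calculus.

We prove a theorem of this kind that needs no structural rules. One reduction sends true quantified Boolean formulae to sequents provable in $\NLv$, the $\{\cdot,\bs,\vee\}$-fragment of $\FNL$. It sends false ones to sequents that are unprovable in every consistent extension of $\FNL$ with unit that has the disjunction property. Every logic in between is therefore PSPACE-hard. This includes $\FNL$, $\DFNL$, $\BF$ and the logics covered by the theorem of Hor\v{c}\'{\i}k and Terui.

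Section 2 gives the reduction. Section 3 shows that no such reduction exists for a fragment without product, disjunction and a division, unless coNP equals PSPACE. Section 4 treats extensions of $\BF$ by structural rules.

We now fix the calculi. Formulae are built from propositional letters by $\cdot,\bs,/,\wedge,\vee$. Formula trees are built from formulae by a binary operation $\circ$, and $\Gamma[\Delta]$ is a tree with a distinguished subtree $\Delta$. A sequent $\Gamma\Imp A$ is \emph{simple} if $\Gamma$ is a single formula. The calculus $\FNL$ has the axioms $A\Imp A$ and the following rules.
\[
(\bs\mathrm L)\ \frac{\Delta\Imp A\quad\Gamma[B]\Imp C}{\Gamma[\Delta\circ(A\bs B)]\Imp C}\qquad
(\bs\mathrm R)\ \frac{A\circ\Gamma\Imp B}{\Gamma\Imp A\bs B}
\]
\[
(/\mathrm L)\ \frac{\Delta\Imp A\quad\Gamma[B]\Imp C}{\Gamma[(B/A)\circ\Delta]\Imp C}\qquad
(/\mathrm R)\ \frac{\Gamma\circ A\Imp B}{\Gamma\Imp B/A}
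\]
\[
(\cdot\mathrm L)\ \frac{\Gamma[A\circ B]\Imp C}{\Gamma[A\cdot B]\Imp C}\quad
(\cdot\mathrm R)\ \frac{\Gamma\Imp A\quad\Delta\Imp B}{\Gamma\circ\Delta\Imp A\cdot B}\quad
(\mathrm{Cut})\ \frac{\Delta\Imp A\quad\Gamma[A]\Imp C}{\Gamma[\Delta]\Imp C}
\]
\[
(\wedge\mathrm L)\ \frac{\Gamma[A_i]\Imp C}{\Gamma[A_1\wedge A_2]\Imp C}\qquad
(\wedge\mathrm R)\ \frac{\Gamma\Imp A_1\quad\Gamma\Imp A_2}{\Gamma\Imp A_1\wedge A_2}
\]
\[
(\vee\mathrm L)\ \frac{\Gamma[A_1]\Imp C\quad\Gamma[A_2]\Imp C}{\Gamma[A_1\vee A_2]\Imp C}\qquad
(\vee\mathrm R)\ \frac{\Gamma\Imp A_i}{\Gamma\Imp A_1\vee A_2}
\]
Cut can be eliminated from $\FNL$ \cite{GO10}. We obtain $\NLv$ by omitting $/$ and $\wedge$, and $\DFNL$ by adding the axioms $A\wedge(B\vee C)\Imp(A\wedge B)\vee(A\wedge C)$.

A star indicates that the empty tree $\Lambda$ is allowed, with $\Lambda\circ\Gamma=\Gamma\circ\Lambda=\Gamma$. The system $\BF$ is $\DFNL^*$ with $\bot,\top,\neg$ and the axioms
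\[
\Gamma[\bot]\Imp A,\qquad \Gamma\Imp\top,\qquad A\wedge\neg A\Imp\bot,\qquad \top\Imp A\vee\neg A.
\]
The system $\mathsf{FNL1}$ is $\FNL^*$ with a constant $1$, the axiom $\Lambda\Imp1$, and the rule that infers $\Gamma[1]\Imp C$ from $\Gamma[\Lambda]\Imp C$.

A \emph{simple structural rule} (cf.\ \cite{GJ13}) is a scheme
\[
\frac{\Gamma[t_1]\Imp C\quad\cdots\quad\Gamma[t_m]\Imp C}{\Gamma[t_0]\Imp C}\qquad(m\geq1).
\]
Here the $t_k$ are trees of metavariables, no metavariable is repeated in $t_0$, and every metavariable of $t_1,\dots,t_m$ occurs in $t_0$. In systems with $\Lambda$, both the $t_k$ and the values of metavariables may be empty. Exchange, associativity, contraction and weakening are examples.

A \emph{unital logic} is a set $L$ of sequents, in the language of $\mathsf{FNL1}$ or a larger one, that contains the axioms of $\mathsf{FNL1}$ and is closed under its rules and under substitution. For a fixed $L$ we write $A\leq B$ if $A\Imp B$ belongs to $L$, and $A\equiv B$ if $A\leq B\leq A$. We shall use three elementary facts.
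\begin{itemize}
\item[(1)] The relation $\leq$ is a preorder with meet $\wedge$ and join $\vee$.
\item[(2)] Product is monotone, and $A\cdot B\leq C$ iff $B\leq A\bs C$.
\item[(3)] $1\cdot A\equiv A\cdot1\equiv1\bs A\equiv A$.
\end{itemize}
In particular, $\equiv$ is compatible with $\cdot$, $\bs$ and $\vee$. We call $L$ \emph{consistent} if $1\not\leq p$ for a letter $p$. It has the \emph{disjunction property} if $1\leq A\vee B$ implies $1\leq A$ or $1\leq B$. We regard $\IL$ as a unital logic by reading $\cdot$ and $\circ$ as conjunction, both divisions as implication, and $1$ as truth. It is consistent and has the disjunction property. Hardness always refers to polynomial-time many-one reductions.

\section{PSPACE-hard Decision Problems above $\NLv$}

Fix a closed quantified Boolean formula $\Phi=Q_1z_1\cdots Q_nz_n\,\varphi$, where $\varphi$ is a nonempty disjunction of consistent conjunctions of literals. Deciding the truth of such formulae is PSPACE-complete. We identify each conjunction with a partial map from $\{1,\dots,n\}$ to $\{0,1\}$, and write $\Pi$ for the set of these maps.

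An \emph{$i$-state} is a map $s:\{0,\dots,i\}\to\{0,1\}$. Position $0$ is a dummy that keeps products nonempty. The state $s$ is \emph{winning} if $Q_{i+1}z_{i+1}\cdots Q_nz_n\,\varphi$ is true when $z_j=s(j)$ for $1\leq j\leq i$.

An \emph{$i$-register} $X$ is a family of distinct letters $x_j^b$, for $0\leq j\leq i$ and $b\in\{0,1\}$. For a partial map $\pi$ from $\{0,\dots,i\}$ to $\{0,1\}$, put
\[
X(\pi)=(\cdots(A_0\cdot A_1)\cdots)\cdot A_i,\qquad
A_j=\begin{cases}x_j^{\pi(j)}&\text{if $\pi(j)$ is defined,}\\ x_j^0\vee x_j^1&\text{otherwise.}\end{cases}
\]
We write $\widehat X$ for $X(\varnothing)$, and $j\mapsto b$ for the map defined only at $j$, with value $b$.

\begin{lemma}\label{lem:reg}
The following hold in $\NLv$, where $X$ is an $i$-register and $s$ ranges over $i$-states.
\begin{itemize}
\item[(a)] If $\pi\subseteq s$, then $X(s)\Imp X(\pi)$ is provable.
\item[(b)] If $\Gamma[X(s)]\Imp C$ is provable for every $s\supseteq\pi$, then so is $\Gamma[X(\pi)]\Imp C$.
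\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $(\vee\mathrm R)$ and monotonicity of product. For (b), apply $(\cdot\mathrm L)$ and $(\vee\mathrm L)$ backwards to $X(\pi)\Imp\bigvee_{s\supseteq\pi}X(s)$. Each resulting antecedent is the tree of letters of one $X(s)$, so the resulting sequents follow by $(\cdot\mathrm R)$ and $(\vee\mathrm R)$. Now combine the hypotheses by $(\vee\mathrm L)$ and apply (Cut). \qed
\end{proof}

Take $i$-registers $Y_i$ for $0\leq i\leq n$. Take also $i$-registers $X_i$ and letters $p_i,q_i$ for $0\leq i<n$. All these letters are distinct. We define formulae $F_n,\dots,F_0$, beginning with
\[
F_n=\bigvee_{\pi\in\Pi}Y_n(\pi).
\]
Whenever $i<n$ is fixed, we abbreviate
\[
X=X_i,\quad Y=Y_i,\quad Z=Y_{i+1},\quad p=p_i,\quad q=q_i,\quad F'=F_{i+1}.
\]
With $j$ ranging over $\{0,\dots,i\}$ and $b$ over $\{0,1\}$, define
\begin{align*}
H&=\widehat X\bs\bigl((F'\vee p)\bs q\bigr),\\
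U&=\widehat X\bs(p\bs q),\\
E&=\textstyle\bigvee_{j,b}\ \bigl(X(j\mapsto b)\cdot U\bigr)\cdot Y(j\mapsto1-b),\\
E'&=\textstyle\bigvee_{j,b}\ Z(j\mapsto b)\cdot\bigl(X(j\mapsto1-b)\cdot U\bigr),\\
B_\pi&=Z(\pi)\bs(E'\vee q),\\
B&=\begin{cases}B_{i+1\mapsto0}\vee B_{i+1\mapsto1}&\text{if }Q_{i+1}=\exists,\\ B_\varnothing&\text{if }Q_{i+1}=\forall,\end{cases}\\
F_i&=(\widehat X\cdot H)\bs\bigl(E\vee(B\cdot\widehat Y)\bigr).
\end{align*}
Let $S_\Phi$ be the simple sequent $Y_0(s_0)\Imp F_0$, where $s_0$ is the $0$-state with value $0$. The formula $F_i$ consists of one occurrence of $F_{i+1}$ and $O(n^2)$ further symbols, so $S_\Phi$ is computable in polynomial time. Neither $p$, $q$ nor any letter of $X$ or $Y$ occurs in $F'$. The definition of $B$ gives the following equivalence.
\begin{itemize}
\item[(W)] An $i$-state $s$ is winning iff $B$ has a disjunct $B_\pi$ such that every $(i+1)$-state extending $s\cup\pi$ is winning.
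\end{itemize}

Here is the idea. An existential move is the choice of a disjunct of $B$. Both choices must share the single occurrence of $F'$, so $F'$ is placed in the antecedent, inside $H$, before the choice is made. The old state and the new bit then lie in different brackets, and without associativity they cannot be joined into one argument for $H$. We therefore let the new bit arrive with a whole new register $Z$. A proof must deal with all possible contents of $Z$, but $E'$ disposes of those that do not copy the old state correctly. The earlier copy from $Y$ to $X$, checked by $E$, moves the state to the left of $H$, so that one division suffices.

\begin{lemma}\label{lem:complete}
If the $i$-state $s$ is winning, then $Y_i(s)\Imp F_i$ is provable in $\NLv$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. For $i=n$, some $\pi\in\Pi$ is contained in $s$, and Lemma \ref{lem:reg}(a) applies.

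Let $i<n$. Two uses of $(\bs\mathrm L)$ give $p\circ(\widehat X\circ H)\Imp q$, so $H\Imp U$ is provable. By $(\bs\mathrm R)$, $(\cdot\mathrm L)$ and Lemma \ref{lem:reg}(b), it suffices to prove
\[
(X(t)\circ H)\circ Y(s)\Imp E\vee(B\cdot\widehat Y)
\]
for every $i$-state $t$. If $t(j)\neq s(j)$ for some $j$, we derive the disjunct of $E$ indexed by $j$ and $b=t(j)$, using Lemma \ref{lem:reg}(a), $H\Imp U$ and $(\cdot\mathrm R)$. If $t=s$, we derive $B\cdot\widehat Y$. As $Y(s)\Imp\widehat Y$ is provable, it remains to prove $X(s)\circ H\Imp B$.

Choose $B_\pi$ by (W). By $(\bs\mathrm R)$ and Lemma \ref{lem:reg}(b), it suffices to prove
\[
Z(u)\circ(X(s)\circ H)\Imp E'\vee q
\]
for every $(i+1)$-state $u\supseteq\pi$. If $u(j)\neq s(j)$ for some $j\leq i$, we derive a disjunct of $E'$ as before. Otherwise $u$ extends $s\cup\pi$ and is winning. The induction hypothesis then gives $Z(u)\Imp F'\vee p$. Together with $X(s)\Imp\widehat X$, two uses of $(\bs\mathrm L)$ give $Z(u)\circ(X(s)\circ H)\Imp q$. \qed
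\end{proof}

For the converse, fix a consistent unital logic $L$ with the disjunction property. To \emph{set a register $X$ to a state $s$ with default $C$} is to substitute $1$ for each $x_j^{s(j)}$ and $1\wedge C$ for each $x_j^{1-s(j)}$. Such a substitution $\sigma$ satisfies
\begin{equation}\label{eq:set}
\sigma X(\pi)\equiv1\ \text{ if }\pi\subseteq s,\qquad\qquad\sigma X(\pi)\leq C\ \text{ otherwise.}
\end{equation}
Indeed, a factor becomes $1\wedge C$ at each position where $\pi$ disagrees with $s$, and all other factors become equivalent to $1$. Let $F_i^{s,r}$ be the result of setting $Y_i$ to $s$ with default $r$ in $F_i$.

\begin{lemma}\label{lem:sound}
Let $s$ be an $i$-state and $r$ a letter not occurring in $F_i$. If $1\leq F_i^{s,r}$ in $L$, then $s$ is winning.
\end{lemma}
\begin{proof}
We use downward induction again. If $i=n$ and $s$ is not winning, then $F_n^{s,r}\leq r$ by \eqref{eq:set}. Hence $1\leq r$, contrary to consistency.

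Let $i<n$, and put $G=F'\vee p$ and $V=p\bs G$. Let $\sigma$ be the simultaneous substitution that
\begin{itemize}
\item sends $q$ to $G$,
\item sets $X$ to $s$ with default $p$, and
\item sets $Y$ to $s$ with default $V\bs p$.
\end{itemize}
It fixes $F'$, $p$ and the letters of $Z$. Since $r$ does not occur in $F_i$, the formula $\sigma F_i$ is a substitution instance of $F_i^{s,r}$. Thus $1\leq\sigma F_i$.

By \eqref{eq:set}, $\sigma\widehat X\equiv\sigma\widehat Y\equiv1$. Hence $\sigma U\equiv V$ and $1\leq G\bs G\equiv\sigma H$. Residuation now gives $1\leq\sigma E\vee\sigma B$. A disjunct of $\sigma E$ with $b=s(j)$ is below $V\cdot(V\bs p)$, and so below $p$. A disjunct with $b\neq s(j)$ is below $p\cdot V$, and so below $G$. Therefore
\[
1\leq F'\vee p\vee\sigma B.
\]
By the disjunction property and consistency, either $1\leq F'$, or $1\leq\sigma B_\pi$ for a disjunct $B_\pi$ of $B$.

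In the first case, substitution gives $1\leq F_{i+1}^{u,p}$ for every $(i+1)$-state $u$. All these states are winning by the induction hypothesis, and hence so is $s$.

In the second case, $Z(\pi)\leq\sigma E'\vee G$. Let $u$ be any $(i+1)$-state extending $s\cup\pi$, and let $\tau$ set $Z$ to $u$ with default $p$. Applying $\tau$ gives
\[
1\leq\tau\sigma E'\vee\tau G.
\]
In each disjunct of $\tau\sigma E'$, one of the two register factors is equivalent to $1$ and the other is below $p$, because $u(j)=s(j)$. The remaining factor $\tau\sigma U$ is equivalent to $p\bs\tau G$. So each disjunct is below $p\cdot(p\bs\tau G)$, and hence below $\tau G$. It follows that $1\leq\tau G=F_{i+1}^{u,p}\vee p$. The disjunction property and consistency give $1\leq F_{i+1}^{u,p}$, so $u$ is winning by the induction hypothesis. As $u$ was arbitrary, $s$ is winning by (W). \qed
\end{proof}

The two lemmas give our main result.

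\begin{theorem}\label{thm:main}
Let $L$ be a consistent unital logic with the disjunction property. Let $M$ be any set of sequents such that
\begin{itemize}
\item[(i)] every simple sequent provable in $\NLv$ belongs to $M$, and
\item[(ii)] every simple $\{\cdot,\bs,\vee\}$-sequent in $M$ belongs to $L$.
\end{itemize}
Then $\Phi$ is true iff $S_\Phi\in M$. In particular, $M$ is PSPACE-hard.
\end{theorem}
\begin{proof}
If $\Phi$ is true, then $s_0$ is winning, and $S_\Phi\in M$ by Lemma \ref{lem:complete}. Conversely, if $S_\Phi\in M$, then $S_\Phi\in L$. Setting $Y_0$ to $s_0$ with a fresh letter $r$ as default gives $1\leq F_0^{s_0,r}$. By Lemma \ref{lem:sound}, $\Phi$ is true. \qed
\end{proof}

Taking $M=L$ gives the nonassociative form of the theorem of Hor\v{c}\'{\i}k and Terui.

\begin{theorem}
Every consistent unital logic with the disjunction property is PSPACE-hard.
\end{theorem}

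\begin{theorem}
The systems $\FNL$, $\DFNL$, $\FNL^*$, $\DFNL^*$ and $\mathsf{FNL1}$, and all their extensions by simple structural rules, have PSPACE-hard decision problems. The decision problems of $\NLv$ and $\FNL$ are PSPACE-complete.
\end{theorem}
\begin{proof}
All these systems are sound for $\IL$. For a simple structural rule, this is because the conjunction of the leaves of $t_0$ implies that of the leaves of $t_1$. So Theorem \ref{thm:main} applies with $L=\IL$. In cut-free $\FNL$, each premise has fewer connectives than its conclusion. Depth-first proof search therefore runs in polynomial space, for $\FNL$ and for its fragment $\NLv$. \qed
\end{proof}

We may also take $L$ to be multiplicative-additive linear logic, which has the disjunction property by cut elimination. This covers every extension of $\NLv$ that is sound for linear logic when brackets and order are ignored, including nonassociative calculi with linear negation such as that of \cite{PW26}.

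\begin{remark}
Sharing a subformula through a fresh letter, as $q_i$ does, goes back to \cite{Sta79,Sve03}. Eliminating hypotheses by substituting the unit, so that the disjunction property applies, follows \cite{HT11}. Extra disjuncts that close unwanted branches of a computation occur in \cite{LMSS92,Chv15}. The new step is to copy the whole state at each move, in place of rebracketing it.
\end{remark}

\section{coNP Separation in the Remaining Fragments}

Let $\mathcal C\subseteq\{\cdot,\bs,/,\wedge,\vee\}$. Write $\FNL_{\mathcal C}$ and $\IL_{\mathcal C}$ for the sets of simple sequents with connectives in $\mathcal C$ that are provable in $\FNL$ and in $\IL$. We determine when the interval between them behaves as in Theorem \ref{thm:main}. The main point is that, if product or disjunction is absent, a polynomial part of a Kripke countermodel already rules out a proof in $\FNL$.

Fix a sequent $A\Imp B$ of length $N$ with connectives in $\mathcal C$, and let $S$ be the set of its subformulae. In this section $D\to E$ stands for either $D\bs E$ or $E/D$. A \emph{type} is a set $T\subseteq S$ such that, for formulae in $S$:
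\begin{itemize}
\item a product or conjunction belongs to $T$ iff both components do;
\item a disjunction belongs to $T$ iff some component does;
\item if $D\to E\in T$ and $D\in T$, then $E\in T$.
\end{itemize}
Given a family $\mathcal T$ of types, we define by recursion when a formula of $S$ is \emph{realized} at $T\in\mathcal T$.
\begin{itemize}
\item A letter is realized at every type.
\item A formula $D\to E\notin T$ is realized at $T$ if there is $T'\in\mathcal T$ with $T\subseteq T'$, $D\in T'$ and $E\notin T'$, at which both $D$ and $E$ are realized.
\item Any other compound formula is realized at $T$ if both its components are realized at $T$.
\end{itemize}
A type \emph{separates} the pair $(C,D)$ if it contains $C$ and omits $D$. A \emph{certificate} for $A\Imp B$ is a family $\mathcal T$ of at most $N^3$ types such that:
\begin{itemize}
\item[(C1)] some member of $\mathcal T$ separates $(A,B)$;
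\item[(C2)] for all $C,D\in S$, if some member separates $(C,D)$, then so does a member at which $D$ is realized.
\end{itemize}
Realization can be computed from $\mathcal T$ in polynomial time. Hence the sequents that have a certificate form an NP set.

\begin{lemma}\label{lem:cert}
If $A\Imp B$ is not provable in $\IL$, then it has a certificate.
\end{lemma}
\begin{proof}
Take a Kripke countermodel. The formulae of $S$ true at a world form a type. For each world $w$ and each $D\in S$, there is a family of at most $|D|$ such types, including that of $w$, in which $D$ is realized at the type of $w$. This follows by induction on $D$, choosing a witnessing world whenever an implication is false. Realization is preserved when the family grows. For each pair $(C,D)$ separated by the type of some world, choose one such world and the corresponding family for $D$. The union of these at most $N^2$ families is a certificate. \qed
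\end{proof}

\begin{lemma}\label{lem:bad}
Suppose that $\mathcal C$ lacks product or lacks disjunction. If $A\Imp B$ has a certificate, then it is not provable in $\FNL$.
\end{lemma}
\begin{proof}
Fix a certificate $\mathcal T$. All types below belong to it. If $C$ belongs to some type, let $P_C$ be the intersection of the types containing $C$. This set is closed under modus ponens and under taking components of products and conjunctions.

A \emph{block at $T$} is a tree whose leaves all lie in $P_C$, for a single $C\in T$. If $\vee\in\mathcal C$, so that product is absent, we also require a block to be a single formula. The leaves of a block at $T$ belong to $T$. Every formula in $T$, and every subtree of a block at $T$, is a block at $T$.

Call a sequent $\Theta_k\Imp G$ \emph{bad} if there are trees $\Delta_0,\dots,\Delta_k$ and types $T_0\subseteq\dots\subseteq T_k\subseteq T$ such that:
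\begin{itemize}
\item $\Theta_0=\Delta_0$, and $\Theta_j$ is $\Delta_j\circ\Theta_{j-1}$ or $\Theta_{j-1}\circ\Delta_j$ for $1\leq j\leq k$;
\item each $\Delta_j$ is a block at $T_j$, and for $j\geq1$ its leaves are realized at $T_j$;
\item $G\notin T$, and $G$ is realized at $T$.
\end{itemize}
Taking $k=0$ and using (C2), we obtain:
\begin{itemize}
\item[$(\dagger)$] If $\Delta$ is a block with leaves in $P_C$, and $D\in S\setminus P_C$, then $\Delta\Imp D$ is bad.
\end{itemize}
In particular $A\Imp B$ is bad, by (C1). No axiom is bad, since the leaves of $\Theta_k$ lie in $T$ and $G$ does not. By cut elimination, it remains to show that a logical rule with a bad conclusion has a bad premise.

\emph{Right rules.} For $(\wedge\mathrm R)$ and $(\vee\mathrm R)$, some premise has its succedent outside $T$. That succedent is realized at $T$, so the premise is bad. The same holds for $(\cdot\mathrm R)$, where the antecedent of the premise is $\Theta_{k-1}$, or $\Delta_k$, or, if $k=0$, a subtree of $\Delta_0$. If $G=D\to E$, take the type $T'$ given by realization. The premise is bad with $\Delta_{k+1}=D$ and with $T'$ as both $T_{k+1}$ and the final type.

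\emph{Left rules acting within one block $\Delta_j$.} Let the leaves of $\Delta_j$ lie in $P_C$, where $C\in T_j$. The principal formula belongs to $T_j$, so for $j\geq1$ its components are realized at $T_j$. The rules $(\wedge\mathrm L)$ and $(\cdot\mathrm L)$ keep the leaves within $P_C$. For $(\vee\mathrm L)$ the block is a single formula, and we choose the premise whose disjunct belongs to $T_j$. Finally, let the principal formula be $D\to E$, with its argument $\Delta$ inside $\Delta_j$. If $D\notin P_C$, then $\Delta\Imp D$ is bad by $(\dagger)$. Otherwise $E\in P_C$, and the other premise is bad.

\emph{Division rules whose principal formula $D\to E$ is a whole block $\Delta_j$.} These are the only remaining cases. If $j\geq1$, the argument is $\Theta_{j-1}$, and $D$ is realized at $T_j$. When $D\notin T_j$, the premise $\Theta_{j-1}\Imp D$ is bad, with final type $T_j$. When $D\in T_j$, we have $E\in T_j$. The other premise is then bad, with blocks $E,\Delta_{j+1},\dots,\Delta_k$.

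If $j=0$, the argument is $\Delta_1$, whose leaves lie in some $P_C$ with $C\in T_1$. When $D\notin P_C$, the premise $\Delta_1\Imp D$ is bad by $(\dagger)$. Otherwise both $D$ and $D\to E$ belong to $T_1$, so $E\in T_1$. The other premise is then bad, with blocks $E,\Delta_2,\dots,\Delta_k$. \qed
\end{proof}

\begin{theorem}
If $\mathcal C$ contains product, disjunction and a division, then every set $M$ with $\FNL_{\mathcal C}\subseteq M\subseteq\IL_{\mathcal C}$ is PSPACE-hard. Otherwise some such set is in coNP.
\end{theorem}
\begin{proof}
The first assertion is Theorem \ref{thm:main} for $L=\IL$, or its mirror image. If $\mathcal C$ has no division, then $\IL_{\mathcal C}$ agrees with classical logic and is itself in coNP. If $\mathcal C$ lacks product or disjunction, let $M$ consist of the simple $\mathcal C$-sequents without a certificate, and apply Lemmas \ref{lem:cert} and \ref{lem:bad}. \qed
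\end{proof}

We do not claim that the separating set is closed under substitution or cut. The theorem limits reductions that work for the whole interval, and an individual logic in the interval may still be PSPACE-hard.

\section{Structural Variants of $\BF$}

Write $\BF+\Sigma$ for the extension of $\BF$ by a set $\Sigma$ of simple structural rules. These systems prove excluded middle, so they lack the disjunction property. Theorem \ref{thm:main} can still apply, since its condition (ii) concerns only three connectives.

An \emph{erasure} of a rule is obtained by replacing some of its metavariables, possibly none, by $\Lambda$. It is derivable from the original rule. A rule is \emph{collapsing} if each of $t_1,\dots,t_m$ has at most one leaf and differs from $t_0$.

\begin{lemma}\label{lem:bool}
If no rule in $\Sigma$ has a collapsing erasure, then every simple $\{\cdot,\bs,\vee\}$-sequent provable in $\BF+\Sigma$ is provable in $\IL$.
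\end{lemma}
\begin{proof}
Let $W$ be a poset with a least element. We adjoin a new unit point, in the spirit of \cite{MR73}. Put $W^+=W\cup\{e\}$ and
\[
x\odot y=\{z\in W\mid x,y\leq z\}\quad(x,y\in W),\qquad e\odot x=x\odot e=\{x\}\quad(x\in W^+).
\]
Extend $\odot$ to subsets by taking unions. The powerset of $W^+$ becomes a Boolean algebra with a residuated product and unit $\{e\}$, and hence a model of $\BF$.

To see that a rule of $\Sigma$ is sound, we check that $t_0\subseteq t_1\cup\dots\cup t_m$ under every assignment of sets to metavariables. Since $t_0$ has no repetitions, it suffices to consider singletons. Erase the metavariables assigned $\{e\}$. If now some $t_k$ with $k\geq1$ equals $t_0$, we are done. Otherwise some such $t_k$ has at least two leaves, and its value is the set of all common upper bounds of these leaves. Every point in the value of $t_0$ is such an upper bound.

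For an up-set $I$ of $W$, put $h(I)=I$ if $I\neq W$, and put $h(W)=W^+$. The map $h$ is an order embedding. It preserves binary unions because $W$ has a least element, and $h(I)\odot h(J)=h(I\cap J)$. For $w\in W$ we have $h(I)\odot\{w\}=\{z\in I\mid w\leq z\}$. So $w\in h(I)\bs h(J)$ iff $w$ belongs to the Heyting implication $I\to J$. Moreover, $e\in h(I)\bs h(J)$ iff $I\subseteq J$, that is, iff $I\to J=W$. Thus $h(I)\bs h(J)=h(I\to J)$.

It follows that a provable simple $\{\cdot,\bs,\vee\}$-sequent holds in every rooted Kripke model, and so is provable in $\IL$. \qed
\end{proof}

\begin{theorem}\label{thm:struct}
Let $\Sigma$ be a set of simple structural rules.
\begin{itemize}
\item[(a)] Either $\BF+\Sigma$ is PSPACE-hard, or it derives the rule
\[
(\mathrm M)\quad\frac{\Gamma[\Delta]\Imp C\quad\Gamma[\Theta]\Imp C\quad\Gamma[\Lambda]\Imp C}{\Gamma[\Delta\circ\Theta]\Imp C}.
\]
\item[(b)] Suppose that every rule in $\Sigma$ has one premise. If, in some rule, $t_0$ has a metavariable missing from $t_1$, then $\BF+\Sigma$ is classical logic and is coNP-complete. Otherwise it is PSPACE-hard.
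\end{itemize}
\end{theorem}
\begin{proof}
(a) If there is no collapsing erasure, use Lemma \ref{lem:bool} and Theorem \ref{thm:main}. Otherwise consider a collapsing erasure. Its tree $t_0$ is nonempty. If $t_0$ has at least two leaves, erasing all but two yields (M). If it has one leaf, the rule infers $\Gamma[\Delta]\Imp C$ from $\Gamma[\Lambda]\Imp C$. This is weakening, which also yields (M).

(b) If no metavariable is missing, then no erasure is collapsing, and hardness follows as in (a). If one is missing, erasing all the others gives weakening. Then $A\cdot B\leq A\wedge B$. Conversely, for $C=A\wedge B$ we have
\[
C\leq C\cdot\top\leq(C\cdot C)\vee(C\cdot\neg C)\leq C\cdot C\leq A\cdot B.
\]
So product is conjunction, and both divisions are Boolean implication. Since all the rules are classically sound, the system is classical logic. \qed
\end{proof}

The hardness statements remain true with the constant $1$ and the modalities of \cite{LM14}. In the proof of Lemma \ref{lem:bool}, interpret $1$ by $\{e\}$ and the modalities by the identity. We leave open the classification of sets of rules with several premises that derive (M).

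Finally, call a one-premise rule \emph{linear} if every metavariable of $t_0$ occurs exactly once in $t_1$. Such a rule only reorders and rebrackets. Exchange is the linear rule considered in \cite{LM14}, and we show that any linear rule not derivable from it destroys decidability. Undecidability under full associativity is due to Kurucz, N\'emeti, Sain and Simon \cite{KNSS95}. We use tilings, as in \cite{GJKR26,Knu26}, and need only one direction of associativity.

\begin{lemma}\label{lem:tile}
Let $\Sigma$ consist of linear rules. If $\BF+\Sigma$ proves all sequents $(A\cdot B)\cdot C\Imp A\cdot(B\cdot C)$, then it is undecidable.
\end{lemma}
\begin{proof}
It is undecidable whether a finite set of Wang tiles can tile $\mathbb Z^2$ \cite{Ber66}. By compactness, it tiles $\mathbb Z^2$ iff it tiles $\mathbb N^2$. Given such a set, take letters $a,b$ and a letter $p_d$ for each tile $d$. Let $\mathit{Rt}_d$ and $\mathit{Up}_d$ be the disjunctions of the letters of the tiles allowed to the right of $d$ and above $d$. Let $O$ say that exactly one $p_d$ holds. Define
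\begin{align*}
K&=O\wedge\neg(\bot/b)\wedge(a\cdot\top)\wedge\textstyle\bigwedge_d\Bigl(\neg p_d\vee\bigl((\mathit{Rt}_d/b)\wedge\neg(a\cdot\neg\mathit{Up}_d)\bigr)\Bigr),\\
J&=\neg\bigl(\bot/((\neg K)\bs\bot)\bigr),\\
I&=J\wedge(J/\top).
\end{align*}
We show that $I\Imp\bot$ is unprovable iff a tiling exists.

The powerset of the group $\mathbb Z^2$ validates all linear rules. Given a tiling, interpret $p_d$ by the set of positions of $d$, and put $a=\{(0,-1)\}$ and $b=\{(1,0)\}$. Then $K$, $J$ and $I$ hold everywhere, so $I\Imp\bot$ is unprovable.

Conversely, suppose that $I\neq\bot$ in the Lindenbaum algebra. We have
\begin{equation}\label{eq:inv}
J\leq K,\qquad I\cdot\top\leq I,\qquad\top\cdot\neg J\leq\neg J.
\end{equation}
The first inequality follows by residuation. The second follows from $(J/\top)\cdot\top\leq J$ and $((J/\top)\cdot\top)\cdot\top\leq(J/\top)\cdot(\top\cdot\top)\leq J$. The third holds because $(\top\cdot(\bot/D))\cdot D\leq\top\cdot((\bot/D)\cdot D)\leq\bot$ for every $D$.

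For ultrafilters $x,y,z$, let $R(z,x,y)$ mean that $C\cdot D\in z$ whenever $C\in x$ and $D\in y$. We use three standard facts about this canonical frame \cite{JT51,BRV01}. The last is the canonicity of the assumed law.
\begin{itemize}
\item[(R1)] If $C\cdot D\in z$, then $R(z,x,y)$ for some $x\ni C$ and $y\ni D$.
\item[(R2)] If $\bot/D\notin x$, then $R(z,x,y)$ for some $z$ and some $y\ni D$.
\item[(R3)] If $R(z,v,y)$ and $R(v,x,w)$, then $R(z,x,w')$ and $R(w',w,y)$ for some $w'$.
\end{itemize}
We construct ultrafilters $u_{i,j}\ni J$, $y_i\ni b$ and $x_j\ni a$, for $i,j\in\mathbb N$, such that
\begin{equation}\label{eq:grid}
R(u_{i+1,j},u_{i,j},y_i)\qquad\text{and}\qquad R(u_{i,j},x_j,u_{i,j+1}).
\end{equation}
Start with $u_{0,0}\ni I$. Repeated use of (R2) gives the $y_i$ and row $0$, whose members all contain $I$ by \eqref{eq:inv}. Suppose that row $j$ is given. Since $a\cdot\top\in u_{0,j}$, (R1) gives $x_j$ and $u_{0,j+1}$. Applying (R3) to the two relations in \eqref{eq:grid} gives $u_{i+1,j+1}$ from $u_{i,j+1}$, for $i=0,1,\dots$ in turn. All members of the new row contain $J$, by the third inequality in \eqref{eq:inv}.

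Every $u_{i,j}$ contains $K$, and hence exactly one $p_d$. By \eqref{eq:grid}, we then have $\mathit{Rt}_d\in u_{i+1,j}$ and $\mathit{Up}_d\in u_{i,j+1}$. This defines a tiling of $\mathbb N^2$. \qed
\end{proof}

\begin{theorem}
Every extension of $\BF$ by linear structural rules is either $\BF$ itself, or $\BF$ with exchange, or undecidable.
\end{theorem}
\begin{proof}
If a rule changes the order of two metavariables, erasing the others gives exchange. Suppose first that, in every rule, $t_0$ and $t_1$ coincide as unordered trees. Then all the rules follow from exchange, and any rule with $t_0\neq t_1$ changes the order of its leaves. The extension is thus one of the first two systems.

Otherwise some $t_0$ and $t_1$ differ as unordered trees. An unordered binary tree with distinct leaves is determined by its three-leaf restrictions. Indeed, two leaves lie on the same side of the root iff they are siblings in some such restriction, and one continues recursively. Hence the two trees still differ, as unordered trees, in some erasure with three leaves.

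If this erasure preserves the order of the leaves, it gives $(A\cdot B)\cdot C\Imp A\cdot(B\cdot C)$ or its converse. If it does not, exchange is derivable, and with exchange it gives the same law. Lemma \ref{lem:tile}, or its mirror image, now applies. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ber66} Berger, R.: The undecidability of the domino problem. Mem. Amer. Math. Soc. 66 (1966)
\bibitem{BRV01} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
\bibitem{Bus05} Buszkowski, W.: Lambek calculus with nonlogical axioms. In: Language and Grammar. CSLI Publications (2005)
\bibitem{BF09} Buszkowski, W., Farulewski, M.: Nonassociative Lambek calculus with additives and context-free languages. In: Languages: From Formal to Natural, LNCS 5533. Springer (2009)
\bibitem{CZ97} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
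\bibitem{Chv15} Chvalovsk\'y, K.: Undecidability of consequence relation in full non-associative Lambek calculus. J. Symb. Log. 80 (2015)
\bibitem{GJ13} Galatos, N., Jipsen, P.: Residuated frames with applications to decidability. Trans. Amer. Math. Soc. 365 (2013)
\bibitem{GJKR26} Galatos, N., Jipsen, P., Knudstorp, S.B., Ramanayake, R.: The logic of bunched implications is undecidable. arXiv:2603.01595 (2026)
\bibitem{GO10} Galatos, N., Ono, H.: Cut elimination and strong separation for substructural logics: an algebraic approach. Ann. Pure Appl. Logic 161 (2010)
\bibitem{HT11} Hor\v{c}\'{\i}k, R., Terui, K.: Disjunction property and complexity of substructural logics. Theoret. Comput. Sci. 412 (2011)
\bibitem{JT51} J\'onsson, B., Tarski, A.: Boolean algebras with operators. Part I. Amer. J. Math. 73 (1951)
\bibitem{KKS19} Kanovich, M., Kuznetsov, S., Scedrov, A.: The complexity of multiplicative-additive Lambek calculus: 25 years later. In: WoLLIC 2019. Springer (2019)
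\bibitem{Knu26} Knudstorp, S.B.: Undecidability in relevant logic. arXiv:2605.29880 (2026)
\bibitem{KNSS95} Kurucz, \'A., N\'emeti, I., Sain, I., Simon, A.: Decidable and undecidable logics with a binary modality. J. Log. Lang. Inf. 4 (1995)
\bibitem{Lad77} Ladner, R.E.: The computational complexity of provability in systems of modal propositional logic. SIAM J. Comput. 6 (1977)
\bibitem{Lam61} Lambek, J.: On the calculus of syntactic types. In: Structure of Language and Its Mathematical Aspects. AMS (1961)
\bibitem{LM14} Lin, Z., Ma, M.: The computational complexity of decision problem in additive extensions of nonassociative Lambek calculus. arXiv:1403.3157 (2014)
\bibitem{LM16} Lin, Z., Ma, M.: On the complexity of the equational theory of residuated Boolean algebras. In: WoLLIC 2016. Springer (2016)
\bibitem{LMSS92} Lincoln, P., Mitchell, J., Scedrov, A., Shankar, N.: Decision problems for propositional linear logic. Ann. Pure Appl. Logic 56 (1992)
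\bibitem{MR73} Meyer, R.K., Routley, R.: Classical relevant logics I. Studia Logica 32 (1973)
\bibitem{Pla25} P{\l}aczek, P.: Complexity of nonassociative Lambek calculus with classical and intuitionistic logic. Bull. Sect. Logic 54(4), 577--605 (2025)
\bibitem{PW26} P{\l}aczek, P., Wan, C.-S.: Cyclic nonassociative bilinear logic with additive constants as extension of full nonassociative Lambek calculus. arXiv:2610.40817 (2026)
\bibitem{SV19} Shkatov, D., Van Alten, C.J.: Complexity of the universal theory of bounded residuated distributive lattice-ordered groupoids. Algebra Universalis 80 (2019)
\bibitem{Sta79} Statman, R.: Intuitionistic propositional logic is polynomial-space complete. Theoret. Comput. Sci. 9 (1979)
\bibitem{Sve03} \v{S}vejdar, V.: On the polynomial-space completeness of intuitionistic propositional logic. Arch. Math. Logic 42 (2003)
\end{thebibliography}

\end{document}
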